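# Convergence of Subtangent-Based Relaxations of Nonsmooth Functions: The Number of Cuts and the Cost of Finding Them

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a function with a Lipschitz gradient, one subtangent per box preserves the second-order pointwise convergence of a convex relaxation scheme. This article determines what replaces this fact for a Lipschitz function that has such a scheme but need not be differentiable. It is shown that $N$ subtangents per box suffice exactly when any $N+1$ points include two whose midpoint second difference is at most a constant times the squared diameter of all $N+1$ points. When this holds, and $N$ and the dimension are fixed, suitable subtangents on a box of width $w$ can be found from $O(\log\log(1/w))$ values of the relaxation and a bounded number of subgradients. For $N\ge 2$, this order is optimal among deterministic procedures that evaluate only the relaxation on the given box.

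**Keywords:** deterministic global optimization; convex relaxations; subtangents; nonsmooth functions; oracle complexity

## 1. Introduction

Absolute values and maxima arise throughout process optimization, for example in pinch conditions, worst-case costs, and robust parameter estimation. Branch-and-bound methods treat such models by constructing convex relaxations on successively smaller boxes. A standard requirement, motivated by the cluster effect [1,2], is second-order pointwise convergence [3]: on a box of width $w$, the relaxation should lie within $O(w^2)$ of the original function.

Nonlinear relaxations are often replaced by a few of their subtangents, so that bounds can be computed by linear programming. Khan [4] and Cao, Song, and Khan [5] justified this practice for functions with Lipschitz gradients. In that setting, a subtangent at the midpoint of the box already gives second-order convergence, and further linearization points may be placed anywhere.

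This conclusion fails at a kink. The function $|z|$ is its own convex relaxation, but its midpoint subtangent on $[-w/4,3w/4]$ has error $w/2$. The further linearization points now determine the order of convergence. It is therefore natural to ask how many are needed, and how much work it takes to find them.

This article answers both questions for Lipschitz functions that have a second-order relaxation scheme. First, the least sufficient number of subtangents per box is characterized by a condition on second differences of the function (Theorem 1). This number may be infinite, and it does not depend on the scheme. Second, when the number is at most $N$, a procedure that knows only $N$ and the box finds $N$ adequate subtangents using $O(\log\log(1/w))$ evaluations of the relaxation (Theorem 2). Third, a matching lower bound is proved for deterministic procedures that evaluate only the relaxation on that box, even when $N=2$ (Theorem 3). The constants in the upper bound grow very rapidly with $N$ and the dimension, so it is a complexity result rather than a proposal for a solver.

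Section 2 collects definitions and established facts, and Section 3 proves the three theorems. Section 4 relates them to earlier work, and Section 5 gives examples.

## 2. Background

The Euclidean norm and inner product are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The set $Q\subset\mathbb R^n$ is a compact box with nonempty interior, and $\mathbb IQ$ is the collection of its nonempty compact subboxes. For $W\in\mathbb IQ$, the symbol $w$ always denotes the length of the longest edge of $W$. An *$N$-piece function* is a maximum of at most $N$ affine functions. The midpoint second difference of $f$ is

$$\Delta f(x,y):=f(x)+f(y)-2f\big(\tfrac12(x+y)\big).$$

### 2.1. Relaxation Schemes and Their Subtangents

**Assumption 1.** The function $f:Q\to\mathbb R$ has Lipschitz constant $K$. There exist $\tau>0$ and, for each $W\in\mathbb IQ$, a convex Lipschitz function $f_W^C:W\to\mathbb R$ for which

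$$0\le f-f_W^C\le\tau w^2\quad\text{on }W.$$

Thus $\{f_W^C\}$ is a scheme of convex relaxations with *second-order pointwise convergence* [3]. No uniform bound is imposed on the Lipschitz constants of the relaxations. Such schemes exist for Lipschitz convex functions and for functions with Lipschitz gradients, and they pass to finite sums and maxima.

**Definition 1** (as in [5]). A *subtangent* of a convex function $\phi:W\to\mathbb R$ at $\zeta\in W$ is an affine function $T$ with $T\le\phi$ on $W$ and $T(\zeta)=\phi(\zeta)$. Its gradient is a *subgradient* of $\phi$, and $\zeta$ is its *linearization point*.

A convex Lipschitz function on $W$ has a subtangent at every point of $W$.

### 2.2. Affine Functions on Convex Sets

Centroids and volumes of convex sets are taken within their affine hulls. Let $u$ be an affine function, and let $S\subset\mathbb R^n$ be a nonempty compact convex set with centroid $\zeta$. The Minkowski–Radon inequality [6] states that

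$$u\ge0\text{ on }S\quad\Longrightarrow\quad \max_S u\le(n+1)\,u(\zeta). \tag{1}$$

Next, write $\operatorname{osc}_S u:=\max_S u-\min_S u$. If $S\subset S'$ are compact convex sets of the same dimension $d\ge1$, then

$$\operatorname{osc}_{S'}u\le d\,\frac{\operatorname{vol}S'}{\operatorname{vol}S}\operatorname{osc}_S u. \tag{2}$$

To see this, scale a nonconstant $u$ to have unit gradient within the affine hull. Let $\sigma$ be the largest $(d-1)$-volume of a section of $S'$ by a level set of $u$. Then $\operatorname{vol}S\le\sigma\operatorname{osc}_S u$. The cones joining that section to a minimizer and a maximizer of $u$ on $S'$ show that $\operatorname{vol}S'\ge(\sigma/d)\operatorname{osc}_{S'}u$.

### 2.3. Definable Functions

This subsection is needed only for Corollary 1. "Definable" refers to a fixed o-minimal structure on the real field. One such structure contains all functions composed from arithmetic operations, powers, $\exp$, $\log$, $|\cdot|$, $\max$, $\min$, and sines and cosines of bounded arguments [7].

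If $f:Q\to\mathbb R$ is definable, then the set $\Omega$ of interior points of $Q$ near which $f$ is $C^2$ is definable, open, and dense in $Q$ [7]. By a theorem of Kurdyka and Parusiński [8], every definable subset of $\mathbb R^n$ is a finite union of *quasi-convex* sets. In such a set, any two points $x,y$ are joined by a piecewise smooth arc within the set whose length is at most a constant times $\|x-y\|$.

## 3. New Convergence Results

### 3.1. The Number of Subtangents

**Theorem 1.** *Suppose that Assumption 1 holds, and let $N\ge1$ be an integer. The following statements are equivalent.*

*(a) There exists $\tau_a\ge0$ such that each $W\in\mathbb IQ$ admits an $N$-piece function $p_W$ with $|f-p_W|\le\tau_aw^2$ on $W$.*

*(b) There exists $\tau_b\ge0$ such that, for all $x_0,\dots,x_N\in Q$,*

$$\min_{i<j}\Delta f(x_i,x_j)\le\tau_b\max_{i<j}\|x_i-x_j\|^2.$$

*(c) At most $N$ points can be chosen in each $W\in\mathbb IQ$, depending only on $f$ and $W$, with the following property. For every scheme satisfying Assumption 1 and every choice of one subtangent of $f_W^C$ at each point, the maxima of these subtangents have second-order pointwise convergence to $f$.*

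**Definition 2.** The *subtangent number* $\nu(f)$ is the least $N$ for which these statements hold, or $\infty$ if there is none.

The proof uses two lemmas. The first supplies the linearization points.

**Lemma 1.** *Let $p=\max_{i\le N}\ell_i$ with each $\ell_i$ affine. For each nonempty cell $P_i:=\{z\in W:\ell_i(z)=p(z)\}$, let $\zeta_i$ be its centroid. If $\psi$ is convex, $|\psi-p|\le\epsilon$ on $W$, and $T_i$ is a subtangent of $\psi$ at $\zeta_i$, then $p-\max_iT_i\le(2n+1)\epsilon$ on $W$.*

**Proof.** The affine function $\ell_i+\epsilon-T_i$ is nonnegative on $P_i$ and is at most $2\epsilon$ at $\zeta_i$. By (1), it is at most $2(n+1)\epsilon$ on $P_i$. The cells cover $W$. □

The second lemma passes from pairs of points to affine pieces without increasing $N$.

**Lemma 2.** *Let $\phi:W\to\mathbb R$ be convex and Lipschitz, and let $\epsilon>0$. Suppose that every list of $N+1$ points of $W$ has two entries $x,y$ with $\Delta\phi(x,y)\le\epsilon$. Then there are at most $N$ subtangents of $\phi$ whose maximum is within $C\epsilon$ of $\phi$ on $W$, where $C$ depends only on $n$ and $N$.*

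**Proof.** Assume that $W$ is not a singleton. Set

$$A:=2(n+1),\qquad t_k:=A^{N+1-k}\epsilon,\qquad C:=(A+1)(1+2nA^n)A^N.$$

For a subtangent $\ell$ and $t>0$, the set $S(\ell,t):=\{z\in W:\phi(z)-\ell(z)\le t\}$ is compact and convex, with the same dimension as $W$. Contracting $S(\ell,At)$ by the factor $1/A$ toward a linearization point of $\ell$ maps it into $S(\ell,t)$. Hence

$$\operatorname{vol}S(\ell,At)\le A^n\operatorname{vol}S(\ell,t). \tag{3}$$

Choose subtangents $\ell_1,\ell_2,\dots$ recursively. Let

$$U_k:=\{z\in W:\phi(z)-\ell_j(z)>C\epsilon\ \text{ for all }j<k\}.$$

If $U_k$ is empty, stop. Otherwise, consider the subtangents $\ell$ for which $S(\ell,t_k)$ meets $U_k$. Among them, choose $\ell_k$ so that $S_k:=S(\ell_k,t_k)$ has at least half the supremal volume. It suffices to show that this process cannot produce $\ell_{N+1}$.

Suppose that it does, and let $\zeta_i$ be the centroid of $S_i$. There exist $j<k\le N+1$ with $\Delta\phi(\zeta_j,\zeta_k)\le\epsilon$. If $h$ is a subtangent at $\frac12(\zeta_j+\zeta_k)$, then

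$$(\phi-h)(\zeta_j)+(\phi-h)(\zeta_k)=\Delta\phi(\zeta_j,\zeta_k)\le\epsilon,$$

and both terms are nonnegative. For $i\in\{j,k\}$, the affine function $\ell_i+t_i-h$ dominates $\phi-h\ge0$ on $S_i$. At $\zeta_i$, it is at most $t_i+\epsilon\le2t_i$. Thus (1) gives $S_i\subset S(h,At_i)$.

Since $At_k\le t_j$, the set $S(h,t_j)$ contains $S_k$, so it meets $U_k\subset U_j$. The choice of $\ell_j$ therefore implies $\operatorname{vol}S(h,t_j)\le2\operatorname{vol}S_j$. By (3), the set $S':=S(h,At_j)$, which contains both $S_j$ and $S_k$, satisfies $\operatorname{vol}S'\le2A^n\operatorname{vol}S_j$.

On $S_j$, the affine function $h-\ell_j=(\phi-\ell_j)-(\phi-h)$ takes values in $[-At_j,t_j]$. Applying (2) shows that, on $S'$,

$$\phi-\ell_j=(\phi-h)+(h-\ell_j)\le At_j+t_j+2nA^n(A+1)t_j\le C\epsilon.$$

Hence $S_k$ does not meet $U_k$, which is a contradiction. □

**Proof of Theorem 1.** Suppose that (a) holds. Given $x_0,\dots,x_N$, let $W$ be the smallest box containing them, so that $w\le\max_{i<j}\|x_i-x_j\|$. The same affine piece attains $p_W$ at two of the points. For that pair, $\Delta p_W\le0$, and so $\Delta f\le4\tau_aw^2$. This proves (b).

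Suppose that (b) holds. On $W$, we have $\Delta f_W^C\le\Delta f+2\tau w^2$. For $w>0$, Lemma 2 therefore applies to $f_W^C$ with $\epsilon=(n\tau_b+2\tau)w^2$. The case $w=0$ is trivial, and (a) follows.

If (a) holds, take the centroids of the cells of $p_W$ as linearization points. Lemma 1, with $\psi=f_W^C$ and $\epsilon=(\tau+\tau_a)w^2$, shows that $f-\max_iT_i\le2(n+1)(\tau+\tau_a)w^2$. This proves (c). Finally, (c) immediately implies (a). □

For functions given by the usual formulas, finiteness of $\nu(f)$ has a simpler test.

**Corollary 1.** *Suppose that Assumption 1 holds and that $f$ is definable. Then $\nu(f)<\infty$ if and only if $\nabla^2f$ is bounded on the set $\Omega$ of Section 2.3.*

**Proof.** Applying Assumption 1 on the smallest box containing $x$ and $y$ gives $\Delta f(x,y)\ge-2\tau\|x-y\|^2$. Thus the continuous function $F:=f+4\tau\|\cdot\|^2$ is midpoint convex, and hence convex. In particular, $\nabla^2f\succeq-8\tau I$ on $\Omega$.

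Suppose that (b) holds. For $x\in\Omega$ and a unit vector $d$, apply (b) to $x_i=x+ihd$ and let $h\to0^+$. Taylor's theorem gives $\langle d,\nabla^2f(x)d\rangle\le4N^2\tau_b$. So $\nabla^2 f$ is bounded.

Conversely, suppose that $\nabla^2f$ is bounded, and write $\Omega$ as a union of $N$ quasi-convex sets. Integration along arcs shows that $\nabla F$ has some Lipschitz constant $H$ on each of them. For $x,y$ in the same set, convexity of $F$ gives

$$\Delta f(x,y)\le\Delta F(x,y)\le\tfrac12\langle\nabla F(x)-\nabla F(y),x-y\rangle\le\tfrac12H\|x-y\|^2.$$

The resulting bound on $\Delta f$ extends to the closures of the $N$ sets, which cover $Q$. The pigeonhole principle yields (b). □

### 3.2. Locating the Linearization Points

The points in Theorem 1 are centroids of cells that are unknown and may be very thin. This section finds adequate substitutes by evaluating the relaxation alone. Evaluations and arithmetic are assumed to be exact, and a request for a subgradient may be answered by any subgradient.

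**Theorem 2.** *For all $n,N\ge1$, there exist a constant $C$ and a deterministic procedure with the following properties. Given $N$ and a box $W$ of width $w>0$, the procedure requests at most $C\log\log(4+1/w)$ values and at most $C$ subgradients of $f_W^C$. It returns at most $N$ subtangents $T_i$ of $f_W^C$. If Assumption 1 and statement (a) of Theorem 1 hold, then*

$$0\le f-\max_iT_i\le C(\tau+\tau_a+K)\,w^2\quad\text{on }W.$$

The procedure will be analyzed for a single convex function.

**Assumption 2.** The function $\phi:W\to\mathbb R$ is convex and Lipschitz, and $\delta>0$. There is an $N$-piece function $p=\max_{i\le N}\ell_i$ with $p\le\phi\le p+\delta$ on $W$. Moreover,

$$|\phi(x)-\phi(y)|\le K\|x-y\|+\delta\quad\text{for all }x,y\in W,$$

and $L\ge2$ is an integer with $2^{-L}K\operatorname{diam}W\le\delta$.

The procedure uses $W$, $N$, and $L$, but not $p$, $K$, or $\delta$. It maintains a finite set $\mathcal T$ of subtangents of $\phi$, with pointwise maximum $q$, and enlarges this set in rounds.

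**Notation for one round.** Let $z_1,\dots,z_m$ be all the vertices of the cells $\{z\in W:T(z)=q(z)\}$, for $T\in\mathcal T$. Since $\phi-q$ is convex on each cell, the current gap is

$$g:=\max_W(\phi-q)=\max_{v\le m}\,(\phi-q)(z_v).$$

For a nonzero vector $\lambda\ge0$ in $\mathbb R^m$, define

$$|\lambda|:=\sum_v\lambda_v,\qquad z(\lambda):=\frac1{|\lambda|}\sum_v\lambda_vz_v,\qquad \gamma(\lambda):=|\lambda|\,\phi(z(\lambda))-\sum_v\lambda_vq(z_v).$$

Computing $\gamma(\lambda)$ requires one value of $\phi$. Let $e_v$ be the $v$th coordinate vector, and let $\circ$ denote componentwise multiplication. Set

$$M:=Nm,\qquad c_k:=4^{-k-1},\qquad c:=c_M,\qquad B:=3(M+1),$$

$$\theta:=\frac c{2B},\qquad J:=mN^2,\qquad\eta:=\frac\theta{4J}.$$

Divide $[1,1+\theta]^m$ into $J^m$ congruent cubes, and let $R$ be the set of their centers.

**Steps of one round.**

1. Evaluate $\phi$ at each $z_v$. If $g=0$, end the round. Otherwise, choose $u$ with $\gamma(e_u)=g$, and set $\Lambda_0:=\{\rho\circ e_u:\rho\in R\}$.

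2. For $k=1,\dots,M$, build $\Lambda_k$ by treating each pair $(\lambda,v)\in\Lambda_{k-1}\times\{1,\dots,m\}$ as follows. Call $j\in\{0,\dots,L\}$ *accepted* if $\gamma(\lambda+2^{-j}e_v)\ge2c_kg$.
   - If $0$ is accepted, take $j=0$.
   - If $0$ is not accepted but $L$ is, use bisection to find an accepted $j$ for which $j-1$ is not accepted.
   - If neither is accepted, discard the pair.

   Unless the pair was discarded, add $\rho\circ(\lambda+2^{-j}e_v)$ to $\Lambda_k$ for every $\rho\in R$.

3. For each $\lambda\in\Lambda_0\cup\dots\cup\Lambda_M$, add to $\mathcal T$ a subtangent of $\phi$ at $z(\lambda)$.

The bisection keeps one accepted and one unaccepted endpoint, so it needs no monotonicity. Each pair costs at most $2+\lceil\log_2L\rceil$ values.

The bisections determine how far an unknown piece extends toward each vertex, and the multipliers $\rho$ move the sample away from ties between pieces. The next lemma shows that these operations recover an entire piece.

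**Lemma 3.** *Suppose that Assumption 2 holds, and let $\Gamma\ge mB/(c\eta)$. Let $q^+$ be the maximum of the subtangents after the round. If $g\ge\Gamma\delta$, then some index $i$ satisfies*

$$\max_W(\ell_i-q)\ge g/\Gamma\qquad\text{and}\qquad\max_W(\ell_i-q^+)\le\Gamma\delta.$$

**Proof.** Define $a_i\in\mathbb R^m$ by $a_{iv}:=\ell_i(z_v)-q(z_v)$, and let $P(\lambda):=\max_i\langle a_i,\lambda\rangle$. Assumption 2 gives

$$a_{iv}\le g,\qquad P(\lambda)\le\gamma(\lambda)\le P(\lambda)+|\lambda|\delta. \tag{4}$$

Since $\Gamma\ge2(B+2)/c$, we also have

$$(B+2)\delta\le cg/2. \tag{5}$$

By induction, each vector formed at level $k$, before or after multiplication by $\rho$, satisfies $|\lambda|\le(k+1)(1+\theta)^{k+1}$. This is at most $B$, because $\theta\le1/(M+1)$.

Call $\lambda$ *settled on $i$* if $\langle a_i,\cdot\rangle$ equals $P$ at $\lambda$ and at each of the vectors $\lambda-\eta\lambda_ve_v$, for $v=1,\dots,m$.

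*Step 1: Avoiding ties.* Suppose that $|\lambda'|\le B$ and $\gamma(\lambda')\ge2c_kg$, where $k\le M$. We claim that, for some $\rho\in R$, the vector $\lambda=\rho\circ\lambda'$ is settled on an index $i$ with $\langle a_i,\lambda\rangle\ge c_kg$.

By (4) and (5), some index $j$ has $\langle a_j,\lambda'\rangle\ge\frac32c_kg>0$. The positive terms of this inner product sum to at most $Bg$, and hence so do the absolute values of its negative terms. Thus, for every $\rho\in R$,

$$P(\rho\circ\lambda')\ge\tfrac32c_kg-\theta Bg\ge c_kg.$$

A hyperplane meets the interiors of at most $mJ^{m-1}$ of the small cubes. Indeed, reflect coordinates so that its normal is nonnegative. It then meets at most one open cube in each chain of cubes parallel to $(1,\dots,1)$, and there are $J^m-(J-1)^m\le mJ^{m-1}$ chains.

For $i<j$, the linear function $\rho\mapsto\langle a_i-a_j,\rho\circ\lambda'\rangle$ either is identically zero or vanishes exactly on a hyperplane. There are fewer than $N^2$ such hyperplanes, and $N^2mJ^{m-1}=J^m$. Therefore, some open cube meets none of them. A single index attains $P(\rho\circ\lambda')$ throughout the closure of that cube. Its center $\rho$ proves the claim, since $\eta\rho_v\le\theta/(2J)$, which is half the edge length.

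*Step 2: Relevant pairs are not discarded.* Suppose that $\lambda\in\Lambda_{k-1}$ and $P(\lambda)\ge c_{k-1}g=4c_kg$. Put $t:=2^{-L}$, $x:=z(\lambda)$, and $y:=z(\lambda+te_v)$. Then $|\lambda|\,\|y-x\|\le t\operatorname{diam}W$. Since $q(z_v)\le\phi(z_v)$,

$$
\begin{aligned}
\gamma(\lambda+te_v)-\gamma(\lambda)&\ge|\lambda|\big(\phi(y)-\phi(x)\big)+t\big(\phi(y)-\phi(z_v)\big)\\
&\ge-2tK\operatorname{diam}W-(|\lambda|+t)\delta\ \ge\ -(B+2)\delta.
\end{aligned}
$$

By (4) and (5), $L$ is accepted. So $(\lambda,v)$ is not discarded for any $v$.

*Step 3: Selecting one branch.* We construct vectors $\lambda^k\in\Lambda_k$, each settled on an index $i_k$ with $\langle a_{i_k},\lambda^k\rangle\ge c_kg$. Step 1, applied to $e_u$, provides $\lambda^0$. Initially, all $M$ pairs $(i,v)$ are unmarked.

Given $\lambda^{k-1}$, write $i=i_{k-1}$. If $(i,v)$ is marked for every $v$, stop. Otherwise, choose an unmarked pair $(i,v)$ and mark it. By Step 2, the procedure finds a step $t=2^{-j}$ for $(\lambda^{k-1},v)$. Step 1, applied to $\lambda^{k-1}+te_v$, provides $\lambda^k$. If $t<1$, then $j-1$ was not accepted, and so

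$$2c_kg>\gamma(\lambda^{k-1}+2te_v)\ge4c_kg+2ta_{iv}.$$

Thus either $t=1$ or $-ta_{iv}\ge cg$.

Each move marks a new pair, so the construction stops after at most $M$ moves. Let $\lambda$ be the final vector and $i$ its index. Every pair $(i,v)$ has been marked, and no coordinate decreases along the branch. Consequently,

$$\text{for each }v,\qquad\lambda_v\ge1\quad\text{or}\quad-\lambda_va_{iv}\ge cg. \tag{6}$$

Moreover, $\langle a_i,\lambda\rangle\ge cg$ implies that some $a_{iv}$ is at least $cg/B\ge g/\Gamma$. This is the first assertion of the lemma.

*Step 4: Recovering the piece.* Let $T$ be the subtangent added at $z(\lambda)$, and put $b_v:=T(z_v)-q(z_v)$. Then $\langle b,\cdot\rangle\le\gamma$, with equality at $\lambda$. Since $\lambda$ is settled on $i$, (4) gives

$$\langle b-a_i,\lambda\rangle\ge0,\qquad\langle b-a_i,\lambda-\eta\lambda_ve_v\rangle\le B\delta.$$

Subtracting yields

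$$\lambda_v(a_{iv}-b_v)\le B\delta/\eta\quad\text{for each }v. \tag{7}$$

Consider any $z\in W$ with $\ell_i(z)>q(z)$. Express $z$ as a convex combination $\sum_v\mu_vz_v$ of the vertices of a cell containing it. Then $q(z)=\sum_v\mu_vq(z_v)$, so $\langle a_i,\mu\rangle>0$. By (4), it follows that $-\mu_va_{iv}\le g$ for each $v$. In either case of (6), we obtain $\mu_v\le\lambda_v/c$. Hence (7) gives

$$\ell_i(z)-T(z)=\sum_v\mu_v(a_{iv}-b_v)\le\frac{mB}{c\eta}\,\delta\le\Gamma\delta.$$

At every other point of $W$, we have $\ell_i\le q\le q^+$. This proves the second assertion. □

**Proposition 1.** *Under Assumption 2, at most $C\log L$ values and $C$ subgradients of $\phi$ suffice to find at most $N$ subtangents whose maximum is within $C\delta$ of $\phi$ on $W$. Here $C$ depends only on $n$ and $N$.*

**Proof.** Start with one subtangent at the midpoint of $W$, and perform $N$ rounds. In each round,

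$$m\le|\mathcal T|\binom{|\mathcal T|+2n}{n}\qquad\text{and}\qquad|\Lambda_k|\le m^kJ^{m(k+1)}.$$

By induction, the numbers of vertices, subtangents, and bisections are bounded in terms of $n$ and $N$. This proves the evaluation counts. It also shows that a single $\Gamma\ge2$, depending only on $n$ and $N$, is admissible in Lemma 3 for every round.

If some round starts with $g\le\Gamma^2\delta$, then this bound persists, since $q$ never decreases. Otherwise, each round supplies an index $i$ for which $\max_W(\ell_i-q)$ exceeds $\Gamma\delta$ before the round and is at most $\Gamma\delta$ afterward. These $N$ indices are distinct, so finally $\phi-q\le(\Gamma+1)\delta$. In both cases, the final $q$ satisfies $\phi-q\le\Gamma^2\delta$ and $|q-p|\le\Gamma^2\delta$.

Apply Lemma 1 with $\psi=q$, choosing at each centroid a member of $\mathcal T$ that attains $q$ there. It shows that some subset of at most $N$ members of $\mathcal T$ has a maximum within $(2n+2)\Gamma^2\delta$ of $q$. The procedure returns a subset of at most $N$ members that minimizes this uniform distance. That subset can be computed by finitely many linear programs, without further evaluations. Its maximum is within $(2n+3)\Gamma^2\delta$ of $\phi$. □

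**Proof of Theorem 2.** Run the procedure on $\phi=f_W^C$ with $L:=\lceil\log_2(2+1/w)\rceil$. Assumption 2 holds with

$$p:=p_W-(\tau+\tau_a)w^2,\qquad\delta:=(\tau+2\tau_a+K\sqrt n)\,w^2.$$

Proposition 1 now gives the result. □

### 3.3. A Matching Lower Bound

When $N=1$, Lemma 1 shows that one evaluation at the midpoint suffices. For $N=2$, the doubly logarithmic cost already becomes unavoidable.

**Theorem 3.** *Let $Q=[0,1]^n$ and $E\ge1$. Let $W=[0,w]^n$, where $w>0$ is sufficiently small in terms of $E$. Consider a deterministic procedure whose only access to the problem is to request the value and all subgradients of $f_W^C$ at adaptively chosen points of $W$. Suppose that it returns a function within $Ew^2$ of $f$ on $W$ whenever $f$ is a $2$-piece function and Assumption 1 holds with $K=\tau=1$. Then it makes at least $\frac13\log\log(1/w)$ requests on some such instance.*

**Proof.** Set $A:=5E$, $D:=\lfloor\sqrt{\log(1/w)}\rfloor$, and $r_j:=w(AD)^{-j}$. Write $s$ for the first coordinate of $z$. For $j=1,\dots,D$, define

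$$f_j(z):=\max\{0,\,Aw^2(1-s/r_j)\},\qquad h_j(z):=Aw^2(1-s/r_j)-\frac{D-j}{D}\,w^2,$$

$$\phi_j:=\max\{0,h_j,h_{j+1},\dots,h_D\}.$$

The Lipschitz constant of $f_j$ is at most $Aw(AD)^D$, which is at most $1$ for small $w$. On $W$, we have $f_j-w^2\le\phi_j\le f_j$. An admissible instance is obtained by using $\phi_j$ as the relaxation of $f_j$ on $W$, and $f_j$ itself on every other box.

If $j<k$, then at $s=r_{j+1}$ we have $f_k=0$ and $f_j\ge Aw^2/2>2Ew^2$. No output is therefore valid for two of these instances.

Fix $z\in W$. For $j<D$, we have $\phi_j=\max\{h_j,\phi_{j+1}\}$. Thus $\phi_j$ and $\phi_{j+1}$ agree near $z$ unless both $h_j(z)\ge0$ and $h_j(z)\ge h_{j+1}(z)$. The first inequality implies $s<r_j$. The second implies $As/r_{j+1}\ge1/D$, that is, $s\ge r_{j+2}$. At most two indices $j$ satisfy both conditions.

Subgradients of a convex function are determined locally, so each request has at most three possible answers over the $D$ instances. Distinguishing all instances therefore takes at least $\log_3D$ requests in the worst case. For small $w$, this exceeds $\frac13\log\log(1/w)$. □

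These instances satisfy statement (a) with $\tau_a=0$, so Theorem 2 applies to all of them with a common prefactor. The two bounds therefore match for every fixed $n\ge1$ and $N\ge2$.

Adaptivity is essential in Theorem 2. If $k$ sample points in $[0,w]^n$ are fixed in advance, their first coordinates miss an open subinterval of $[0,w]$ of length $w/(k+1)$, with some center $a$. The convex functions $|s-a|$ and $\max\{|s-a|,\,w/(3k+3)\}$ are their own relaxations, and they agree near every sample point. Hence, for $N=3$, guaranteeing error $Ew^2$ from a fixed sample requires $k+1\ge1/(6Ew)$.

## 4. Comparison with Established Approximation Methods

The convergence results of [4,5] assume a Lipschitz gradient, in which case $\nu(f)=1$. Lemma 1 adapts their use of a central linearization point from a box to each of several cells. Song et al. [9] construct affine relaxations from sampled values of a convex relaxation, and Najman et al. [10] compare practical rules for selecting linearization points. To my knowledge, neither the criterion in Theorem 1 nor the multivariate bound in Theorem 2 has appeared before.

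Classical approximation bounds [11,12] apply to all Lipschitz convex functions. At accuracy $O(w^2)$ on a box of width $w$, they allow $O(w^{-n/2})$ cuts. The closest earlier results that adapt to the function concern one variable:

- Simchowitz et al. [13] use midpoint second differences to measure the difficulty of approximating a univariate convex function. For a Lipschitz function with a fixed number of affine pieces, their noiseless method attains error $\epsilon$ from $O(\log(1/\epsilon))$ values.
- Daskalakis et al. [14] study planar convex curves, accessed by optimizing linear functions. They show that the chord algorithm has competitive ratio of order $\log(1/\epsilon)/\log\log(1/\epsilon)$, and that every algorithm has ratio $\Omega(\log\log(1/\epsilon))$.

Theorem 3 is an analogue of the latter lower bound for a different oracle, and it uses the same idea of forcing a search among geometric scales. Bisection on an exponent is also standard, and no novelty is claimed for the univariate upper bound. The new step is Lemma 3, which shows that a bounded number of such searches recovers a piece in any fixed dimension. Unlike the guarantees in [14], Proposition 1 loses a constant factor in accuracy and does not keep the cost proportional to $N$.

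The volume comparison in Lemma 2 follows the spirit of economic cap coverings [15,16]. Here it is arranged to preserve the number $N$ exactly. Pigeonhole arguments on pairs of points in a common smooth region are used by Zhang and Sra [17] to minimize piecewise smooth functions. Statement (b) is weaker than having finitely many smooth regions, as Example 2 shows.

## 5. Examples

**Example 1.** If $f$ is a maximum of $N$ functions with Lipschitz gradients, then linearizing each of them at the midpoint of $W$ shows that $\nu(f)\le N$.

For $f(z)=\sum_i|z_i|$ on $[-1,1]^n$, this bound is attained with $N=2^n$. Any two distinct points of $\{-h,h\}^n$ have $\Delta f\ge2h$, while the squared diameter of this set is $4nh^2$. So statement (b) fails for $N=2^n-1$.

By Corollary 1, the Euclidean norm on $[-1,1]^n$ has $\nu(f)=\infty$ for $n\ge2$. The same is true of the continuously differentiable function $|z|^{3/2}$ on $[-1,1]$.

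Auxiliary variables cannot remove this obstruction. If the epigraph of a relaxation is a projection of a polyhedron with at most $r$ inequalities, then the relaxation has at most $2^r$ pieces, because distinct facets lift to distinct faces. Thus, when $\nu(f)=\infty$, no such relaxation scheme with bounded $r$ has second-order pointwise convergence.

**Example 2.** Let $r_0=1/2$ and $r_{k+1}=r_k^2$. On $[0,1]$, consider the Lipschitz convex function

$$f(z):=\sum_{k\ge1}r_{k-1}\max\{0,z-r_k\}.$$

If $W$ contains at most one kink, then $f$ is a $2$-piece function on $W$. Otherwise, let $k\ge1$ be the least index with $r_k\in W$. Then $r_{k+1}\in W$, so $w\ge r_k/2$. The terms before the $k$th vanish on $W$. The terms after it have total slope at most $2r_k\le4w$, so their sum is within $4w^2$ of a constant on $W$. Hence $\nu(f)\le2$, and Theorem 2 applies.

Nevertheless, $f$ is not a maximum of finitely many functions with Lipschitz derivatives. If it were, one of them would touch $f$, with the same derivative, at infinitely many of the points $y_k:=2r_k$, $k\ge2$. This is impossible, since for $j>k$,

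$$f'(y_k)-f'(y_j)\ge r_{k-1}\qquad\text{and}\qquad 0<y_k-y_j\le2r_{k-1}^2.$$

## 6. Conclusions and Future Work

For a Lipschitz function with a second-order relaxation scheme, the number of subtangents needed per box is determined by second differences of the function alone. In fixed dimension, a subtangent number of one permits a single evaluation per box. A fixed bound $N\ge2$ leads to a worst-case cost of $\Theta(\log\log(1/w))$ evaluations, for deterministic procedures that see only the relaxation on that box.

The construction may be applied to the objective and to each inequality constraint of a nonlinear program. If each has a second-order scheme and a finite subtangent number, the result is a linear program of bounded size in which every function is approximated to second order. Second-order convergence of optimal values additionally requires regularity of the constraints [5,18].

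The best dependence of the constants on $n$ and $N$ remains open, and it would have to be improved greatly before an implementation would be useful. Theorem 3 also leaves open how much can be saved by evaluating $f$ itself or its relaxations on other boxes.
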